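# The Error of Finite-Range Constrained Annealing in Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained annealing, due to Morita, bounds a quenched free energy by an annealed one in which the statistics of the disorder are fixed in every cube of side $r$. For $r=1$ it is the replica cluster variation step that Yasuda, Kataoka and Tanaka used to average loopy belief propagation over random fields. In this paper, we study the error $\Delta_r$ of the best range-$r$ bound for translation-invariant nearest-neighbor Markov random fields on $\mathbb Z^d$ with i.i.d. Gaussian fields. The error is at least of order $r^{-d/2}$ whenever the free energy has a kink as a function of a uniform field. For the Ising ferromagnet in $d\ge3$, at sufficiently low temperature and weak disorder, we prove that $r^{d/2}\Delta_r\to\sqrt{2/\pi}\,\kappa$, where $\kappa^2>0$ is the variance per site of half the free-energy difference of the two phases. The best range-$r$ bound then has the same leading error as a periodic sample of side $r$. For the two-dimensional Ising ferromagnet, the error is exponentially small in $r$.

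## I. Introduction

Quenched averages over random fields describe both disordered magnets and the typical performance of Bayesian image restoration. Yasuda, Kataoka and Tanaka [1] approximated such averages for pair-wise Markov random fields (MRFs) in two steps. They first applied the replica cluster variation method (RCVM) [2] with single-site clusters, and then the Bethe approximation. The result is accurate at weak coupling but deteriorates at strong ferromagnetic coupling. They attributed this mainly to the first step, and left its mathematical meaning open.

That step is the lowest member of Morita's hierarchy of constrained annealed bounds [3–5], as we check in section II C. It is therefore natural to ask how much accuracy a longer range can recover. Cutting the lattice into cubes gives an error $O(1/r)$. The joint law of spins and fields can be non-Gibbsian, which has cast doubt on the scheme [6], and Külske [7] analyzed its simplest version for the mean-field random-field Ising model. We know of no earlier determination of the convergence rate in an ordered phase on a lattice.

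In this paper, we show that phase coexistence limits the rate to the Imry–Ma scale $r^{-d/2}$ [8], however the constraints are chosen. This holds for every translation-invariant nearest-neighbor MRF in i.i.d. Gaussian fields whose free energy has a kink in the uniform field (Theorem 1). For the Ising ferromagnet in $d\ge3$ at low temperature and weak disorder, we prove that this scale is attained and find the exact constant (Theorem 2).

The reason is that annealed fields can repeat the coarse fluctuations of one cube periodically. No observation of range $r$ detects the repetition, and it costs little entropy. The spins, however, gain from it by entering the favored phase. The harder part is to show that nothing else gains more. For this we bound $\ln Z$ by a sum of local terms for *every* field configuration.

Theorem 2 also gives the finite-size correction on the torus. A correction of this square-root type was derived by physical arguments for mean-field models [9], and Chatterjee [10] proved a central limit theorem for the free energy with plus boundary conditions. Our reduction to large domains in effective fields is in the spirit of Bricmont and Kupiainen [11], but it takes a single step.

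Section II defines the hierarchy. Section III treats general MRFs, and section IV, the main part, treats the Ising ferromagnet. Section V contains concluding remarks. Two probabilistic estimates are derived in the appendices.

## II. Constrained Annealing in Random Fields

### A. Model Definition

Consider the torus $(\mathbb Z/n\mathbb Z)^d$ with $N=n^d$ sites. Distances are taken in the maximum norm, and $B_R(i)$ is the ball of radius $R$ about $i$. The spins take values in a finite set, and
$$Z(h)=\sum_S\exp\Big(\sum_i h_i\cdot\phi(S_i)+\sum_{\{i,j\}}\psi(S_i,S_j)\Big).$$
The second sum is over nearest neighbors, $\psi$ is real and symmetric, and $\phi$ takes values in the unit ball of $\mathbb R^K$. The fields $h_i$ are i.i.d. $\mathcal N(0,\sigma^2I_K)$ with $\sigma>0$, and their joint law is $\mathbb P$. The inverse temperature is absorbed into $\psi$ and $\sigma$.

For a uniform field $y\in\mathbb R^K$, let $f_n(y)=-N^{-1}\mathbb E\ln Z(h+y)$. These concave functions converge to a limit $f(y)$, which does not depend on boundary conditions. We write $f=f(0)$ and
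$$\mathcal M=\{m\in\mathbb R^K: f(y)\le f-m\cdot y\ \text{ for all }y\}.$$
This compact convex set consists of the coexisting order parameters. It has more than one point exactly when $f(y)$ is not differentiable at $0$.

### B. Constrained Annealing

A function of $h$ has *range $r$* if it is a sum of integrable functions, each depending on the fields in one cube of $r^d$ sites. Define
$$F_{n,r}=\sup_g\Big\{-\ln\mathbb E\big[Z(h)e^{-g(h)}\big]\Big\},\qquad \Delta_r=f-\liminf_{n\to\infty}\frac{F_{n,r}}N,$$
where $g$ runs over all functions of range $r$ and mean zero. Jensen's inequality gives $\Delta_r\ge0$, and $\Delta_r$ is nonincreasing in $r$.

We use two elementary principles. First, if $G$ has range $r$, the choice $g=G-\mathbb EG$ gives
$$\ln Z(h)\le G(h)\ \text{ for all }h\quad\Longrightarrow\quad -F_{n,r}\le\mathbb EG.\tag{1}$$

Second, let $\tilde h$ be a random field with conditional law $\nu_\xi$ given an auxiliary variable $\xi$. Suppose that its unconditional law agrees with $\mathbb P$ on every cube of side $r$. Then
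$$-F_{n,r}\ge\mathbb E\ln Z(\tilde h)-\mathbb E\,\mathrm{KL}(\nu_\xi\|\mathbb P).\tag{2}$$
To see this, apply the Gibbs variational inequality with $\nu_\xi$, average over $\xi$, and use $\mathbb Eg(\tilde h)=0$.

Both applications of (2) use the following geometry. Fix an integer $L\ge2$, put $w=\lceil r/L\rceil$, and let $n$ be a multiple of $(L+1)w$. Partition the torus into *blocks* of side $w$. Two blocks are *congruent* if they differ by a vector in $(L+1)w\,\mathbb Z^d$. A cube of side $r$ meets at most $L+1$ consecutive blocks in each direction, so it never meets two distinct congruent blocks.

### C. Relation to the Replica Cluster Variation Method

If the Bethe step of [1] is omitted, their replica-symmetric variational free energy is the following functional of a distribution $Q$ of $S$ with marginals $Q_i$:
$$\mathcal F[Q]=\mathcal V[Q]+\sum_i\sup_\Lambda\Big\{\sum_sQ_i(s)\big(\Lambda(s)-\ln Q_i(s)\big)-\mathbb E\ln\sum_se^{h_i\cdot\phi(s)+\Lambda(s)}\Big\}.$$
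Here $\mathcal V[Q]=\sum_SQ(S)\big(\ln Q(S)-\sum_{\{i,j\}}\psi(S_i,S_j)\big)$. A standard duality argument shows that
$$\min_Q\mathcal F[Q]=F_{n,1}.$$

Indeed, consider integrable functions $g_i(h_i)$ for which all $z_i(s)=\mathbb Ee^{h_i\cdot\phi(s)-g_i(h_i)}$ are finite. Maximize
$$\sum_sQ_i(s)\big(\Lambda(s)-\ln Q_i(s)\big)-\mathbb Eg_i+1-\sum_se^{\Lambda(s)}z_i(s)$$
over $g_i$ and $\Lambda$ in the two possible orders. Comparing the results gives
$$\mathcal F[Q]=\sup_g\Big\{\mathcal V[Q]-\sum_i\Big(\mathbb Eg_i+\sum_sQ_i(s)\ln z_i(s)\Big)\Big\}.$$
The expression in braces is concave in $g$, and convex and continuous in $Q$ on a compact simplex. By the minimax theorem we may minimize over $Q$ first. This yields $-\ln\mathbb E[Ze^{-\sum_i(g_i-\mathbb Eg_i)}]$, as required.

## III. Error for General Pair-wise MRFs

Define the boundary influence
$$I_R=\mathbb E\max_{\omega,\omega'}\big|\langle\phi(S_0)\rangle^\omega_{B_R(0)}-\langle\phi(S_0)\rangle^{\omega'}_{B_R(0)}\big|,$$
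where $\omega$ and $\omega'$ are boundary conditions.

**Theorem 1.** *For every model of section II A, with $X$ a standard Gaussian vector in $\mathbb R^K$,*
$$\Delta_{2R+1}\le\frac\pi2\,\sigma\sqrt K\,I_R,\qquad\qquad\liminf_{r\to\infty}r^{d/2}\Delta_r\ge\sigma\,\mathbb E\max_{m\in\mathcal M}m\cdot X.$$
*In particular, the liminf is positive if $\mathcal M$ has more than one point.*

### A. Upper Bound

Enumerate the sites and let $h'$ be an independent copy of $h$. Let $h^{(i)}$ equal $h$ on the first $i$ sites and $h'$ elsewhere. Let $D_i^\omega$ be the change of the log partition function of $B_R(i)$, with boundary condition $\omega$, when $h^{(i-1)}$ is replaced by $h^{(i)}$. Conditioning on the spins outside $B_R(i)$ gives
$$\ln Z(h^{(i)})-\ln Z(h^{(i-1)})\le\max_\omega D_i^\omega.$$
Summing over $i$ and averaging over $h'$, we get
$$\ln Z(h)\le\mathbb E\ln Z+\sum_i\mathbb E_{h'}\max_\omega D^\omega_i.$$
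The right-hand side has range $2R+1$.

For a fixed $\omega_0$ we have $\mathbb ED_i^{\omega_0}=0$. Following Maurey and Pisier, interpolate the field at $i$ by $h_i(t)=h_i'\cos t+h_i\sin t$. Then
$$D_i^\omega-D_i^{\omega_0}=\int_0^{\pi/2}\big(\langle\phi(S_i)\rangle_t^\omega-\langle\phi(S_i)\rangle_t^{\omega_0}\big)\cdot\dot h_i(t)\,dt.$$
For each $t$, the interpolated configuration has law $\mathbb P$ and is independent of $\dot h_i(t)$. Hence $\mathbb E\max_\omega D_i^\omega\le\frac\pi2\sigma\sqrt KI_R$, and (1) proves the first assertion.

### B. Lower Bound

Fix a finite set $\mathcal M_0\subset\mathcal M$. For $m\in\mathcal M_0$, let $y_n$ minimize $-f_n(y)-m\cdot y+|y|^2$. The limiting convex function has its unique minimum at $0$. Thus $y_n\to0$, and
$$\mathbb E\langle\phi(S_i)\rangle_{h+y_n}=m-2y_n\to m.$$
We let $n$ run through a subsequence of the factorials along which, for every $m\in\mathcal M_0$, the joint law of $h$ and the spins in the field $h+y_n$ converges locally. The limits $\pi_m$ are stationary and do not depend on $r$.

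For a block $V$, put
$$\zeta_V=\sigma^{-1}w^{-d/2}\sum_{i\in V}h_i,\qquad M_V=w^{-d}\sum_{i\in V}\phi(S_i).$$
Let $\xi_V$ be standard Gaussian vectors independent of $h$. They are equal on congruent blocks and otherwise independent. For $\alpha\in(0,1)$, define
$$\tilde h_i=h_i+\sigma w^{-d/2}\big(\sqrt{1-\alpha^2}\,\xi_V-(1-\alpha)\zeta_V\big),\qquad i\in V.$$
This replaces $\zeta_V$ by $\alpha\zeta_V+\sqrt{1-\alpha^2}\,\xi_V$ and leaves the orthogonal components of $h$ unchanged. So $\tilde h$ has the correct law on each cube of side $r$. The mean relative entropy in (2) is $K\ln(1/\alpha)$ per block.

By convexity,
$$\ln Z(\tilde h)\ge\ln Z(h+y_n)+\sum_i\langle\phi(S_i)\rangle_{h+y_n}\cdot(\tilde h_i-h_i-y_n).$$
We average over $h$, choose the best $m\in\mathcal M_0$ for each $\xi$, and then average over $\xi$. The spatial mean of $\xi$ is distributed as $(L+1)^{-d/2}X$. Letting $n\to\infty$ in (2) gives
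$$\Delta_r\ge\frac{\sigma\sqrt{1-\alpha^2}}{((L+1)w)^{d/2}}\,\mathbb E\max_{m\in\mathcal M_0}m\cdot X-\frac{\sigma}{w^{d/2}}\max_{m\in\mathcal M_0}\big|\mathbb E_{\pi_m}M_V\cdot\zeta_V\big|-\frac{K\ln(1/\alpha)}{w^d}.$$

Take $V=\{0,\dots,w-1\}^d$ and let $w\to\infty$. The mean ergodic theorem shows that $M_V$ converges in $L^2(\pi_m)$. Each coordinate of $\zeta_V$ is a normalized sum of orthonormal variables, so it tends weakly to zero. Hence $\mathbb E_{\pi_m}M_V\cdot\zeta_V\to0$.

Multiply by $r^{d/2}$ and let $r\to\infty$. Then let $\alpha\to0$ and $L\to\infty$, and let $\mathcal M_0$ become dense in $\mathcal M$. This proves Theorem 1. ∎

## IV. Application to the Ising Ferromagnet

We now take $S_i=\pm1$, $\phi(S)=S$ and $\psi(S,S')=J(SS'-1)$ with $J>0$. The weight of $S$ is $\exp(\sum_ih_iS_i-2J|\partial S|)$, where $\partial S$ is the set of edges with unequal spins.

For a finite set $D$, let $Z_D^+$ be the sum of $\exp(\sum_{i\in D}h_iS_i-2J|\partial S|)$ over configurations equal to $+1$ outside $D$. Let $\mu_D^+$ be the associated measure, and put $Z_D^-(h)=Z_D^+(-h)$. The spontaneous magnetization is $m_*=\lim_R\mathbb E\langle S_0\rangle^+_{B_R(0)}$.

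Convexity of $\ln Z_D^\pm$ in a uniform field gives $\pm m_*\in\mathcal M$. Theorem 1 therefore implies
$$\liminf_{r\to\infty}r^{d/2}\Delta_r\ge\sqrt{2/\pi}\,\sigma m_*$$
throughout the ordered phase. In $d=2$, on the other hand, $I_R$ decays exponentially for all $J,\sigma>0$ [12], and hence so does $\Delta_r$. Our main result is the following.

**Theorem 2.** *For each $d\ge3$ there are $J_0,c_0>0$ such that the following holds for $J\ge J_0$ and $0<\sigma\le c_0J$. The limit over growing cubes*
$$\kappa^2=\lim_Q\frac1{|Q|}\operatorname{Var}\Big(\frac12\ln\frac{Z_Q^+}{Z_Q^-}\Big)$$
*exists and satisfies $0<\sigma m_*\le\kappa\le\sigma\sqrt{m_*}$. Moreover,*
$$\lim_{r\to\infty}r^{d/2}\Delta_r=\lim_{n\to\infty}n^{d/2}\big(f-f_n(0)\big)=\sqrt{2/\pi}\;\kappa.$$

From here on $d\ge3$ and $J\ge1$, and $C,c$ denote positive constants depending only on $d$. A *cluster* is a nearest-neighbor component of sites with equal spin. Two edges are *adjacent* if they belong to a common plaquette, and this defines connected sets of edges. A connected set of $s$ edges has diameter at most $s$. At most $C^s$ such sets contain a given edge.

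### A. Local Free Energies of the Two Phases

For $i\in D$, put
$$t_i(D)=\ln Z_D^+-\ln Z^+_{D\setminus i}=h_i-\ln\mu_D^+(S_i=+1).$$
By the FKG inequality, $\mu_D^+$ decreases stochastically as $D$ grows. Thus $t_i(D)$ increases with $D$.

**Lemma 1.** *Let $i\in D$ and $D_R=D\cap B_R(i)$. Let $\mathcal A$ be the event that $i$ does not belong to a minus cluster leaving $B_R(i)$. For every $h$ and every nonempty increasing event $\mathcal E\subset\mathcal A$,*
$$\mu_D^+(S_i=+1\mid\mathcal E)\ge\mu^+_{D_R}(S_i=+1).$$

*Proof.* Condition on the union $\Gamma$ of the minus clusters not contained in $B_R(i)$. On $\mathcal E$ we have $i\notin\Gamma$. The outer neighbors of $\Gamma$ are plus, and so are all sites outside $\Gamma\cup D_R$. The remaining spins have law $\mu^+_{D'}$ for some $D'\subset D_R$. Conditioning them on $\mathcal E$ can only raise the probability that $S_i=+1$, by FKG. Finally, $\mu^+_{D'}$ dominates $\mu^+_{D_R}$. ∎

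The next estimate is a tail version of the Peierls argument of Ding and Zhuang [13]. It is derived in appendix B.

**Lemma 2.** *Let $\delta>0$. If $J$ and $J/\sigma$ are large enough in terms of $d$ and $\delta$, then for all finite $D\subset\mathbb Z^d$, all $i\in D$ and all integers $R\ge0$,*
$$\mathbb E\,\mu_D^+\big(i\text{ lies in a minus cluster reaching distance }R\text{ from }i\big)\le\delta e^{-\sqrt R}.$$

We always take $\delta\le1/4$. The case $R=0$ then gives $m_*\ge1/2$.

Let $x=\mu_D^+(\mathcal A^c)$. Lemma 1 with $\mathcal E=\mathcal A$ gives $t_i(D)-t_i(D_R)\le-\ln(1-x)$. This difference is also at most $8dJ$, since the odds of $S_i=-1$ always lie between $e^{-2h_i-4dJ}$ and $e^{-2h_i+4dJ}$. It is therefore at most $16dJx$, and for $p\ge1$,
$$\|t_i(D)-t_i(D_R)\|_p\le16dJ\big(\delta e^{-\sqrt R}\big)^{1/p}.\tag{3}$$

We now distribute $\ln Z$ among the sites by pinning them one at a time, as in the sequential cavity method [14]. We average over the order, as in the Shapley value [15]. With i.i.d. uniform labels $U_j$, define
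$$u^+_{i,R}(h)=\mathbb E_U\,t_i\big(\{j\in B_R(i):U_j\ge U_i\}\big),\qquad u^-_{i,R}(h)=u^+_{i,R}(-h),$$
and write $u^\pm_{i,R}=a_{i,R}\pm b_{i,R}$. The function $b_{i,R}$ is odd in $h$, so it has mean zero.

Fix a power of two $\ell\ge2$ with $n\ge20d\ell$. We omit the index $R$ when $R=\ell$. Telescoping gives $\ln Z=\sum_it_i(\{j:U_j\ge U_i\})$. By monotonicity of $t_i$ and spin-flip symmetry,
$$\ln Z(h)\ge\max_\pm\sum_iu_i^\pm=\sum_ia_i+\Big|\sum_ib_i\Big|.\tag{4}$$
The same telescoping in a cube $Q$ gives $\ln Z_Q^+\le\sum_{i\in Q}u^+_{i,R}$ when $R$ exceeds the side of $Q$. Combining these facts with (3), we obtain
$$0\le-f-\mathbb Ea_0\le16dJe^{-\sqrt\ell}.\tag{5}$$

Put $R_0=0$ and $R_k=2^k$ for $k\ge1$. Decompose $b_i=\sum_kb_i^{(k)}$, where
$$b_i^{(0)}=b_{i,0},\qquad b_i^{(k)}=b_{i,R_k}-b_{i,R_{k-1}}.$$
We have $|b_i^{(0)}|\le|h_i|$, and (3) bounds the other terms. For each $k$, the sites can be split into at most $C2^{kd}$ classes within which the $b_i^{(k)}$ are independent. The Marcinkiewicz–Zygmund inequality in each class gives, for $p\ge2$ and deterministic coefficients $c_i$,
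$$\Big\|\sum_ic_ib_i^{(k)}\Big\|_p\le C(d,p)\,2^{kd/2}\,\max_i\|b^{(k)}_i\|_p\Big(\sum_ic_i^2\Big)^{1/2}.$$
Consequently, given $p\ge2$ and $\eta\in(0,1]$, we can choose $\delta$, and then $J_0$ and $c_0$, so that
$$\Big\|\sum_ic_ib_i^{(k)}\Big\|_p\le\eta J\,2^{-k}\Big(\sum_ic_i^2\Big)^{1/2}\quad\text{for all }k\ge0.\tag{6}$$
We use the values of $p$ and $\eta$ supplied by Lemma 4 below. They depend only on $d$.

### B. Fluctuations of the Free-Energy Difference

By (6), for any finite set $Q$ and any $R_k\le\ell$,
$$\Big\|\sum_{i\in Q}(b_i-b_{i,R_k})\Big\|_2\le J2^{-k}|Q|^{1/2},\qquad\Big\|\sum_{i\in Q}b_i\Big\|_2\le2J|Q|^{1/2}.\tag{7}$$
For fixed $k$, the field $b_{i,R_k}$ is stationary and finitely dependent. It obeys the central limit theorem with some asymptotic variance $\kappa_k^2$. By (7), the sequence $\kappa_k$ converges to a limit $\kappa$.

It follows that $|Q|^{-1/2}\sum_Qb_i$ converges in law to $\mathcal N(0,\kappa^2)$ when $\ell\to\infty$ and $Q$ is a growing cube or torus. These variables are bounded in $L^2$, so
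$$|Q|^{-1/2}\,\mathbb E\Big|\sum_{i\in Q}b_i\Big|\to\sqrt{2/\pi}\,\kappa.\tag{8}$$

To identify $\kappa$, let $Q$ be a cube, and intersect every domain in the definition of $b_{i,R}$ with $Q$. For $R$ larger than the side of $Q$, the modified variables sum exactly to $H_Q=\frac12\ln(Z_Q^+/Z_Q^-)$. They still satisfy (6) and (7), because (3) holds for all domains. At level $R_k$, they differ from the original variables only in a boundary layer of width $R_k$. Hence $\operatorname{Var}H_Q/|Q|\to\kappa^2$.

The derivatives $\partial_iH_Q=\frac12(\langle S_i\rangle_Q^+-\langle S_i\rangle_Q^-)$ lie in $[0,1]$, and the spatial average of their means tends to $m_*$. The Gaussian inequalities
$$\sigma^2\sum_i(\mathbb E\,\partial_iH_Q)^2\le\operatorname{Var}H_Q\le\sigma^2\sum_i\mathbb E\big[(\partial_iH_Q)^2\big]$$
now give $\sigma m_*\le\kappa\le\sigma\sqrt{m_*}$.

### C. Reduction to Large Domains

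We next bound $Z$ from above. The bound must hold for atypical fields too, since these can dominate an annealed average.

**Lemma 3.** *Let $\mathcal T$ be the set of spin configurations $\tau$ such that every component of $\partial\tau$ has more than $\ell$ edges. For every $h$,*
$$Z(h)\le e^{\sum_ia_i}\sum_{\tau\in\mathcal T}\exp\Big(\sum_ib_i\tau_i-2J|\partial\tau|\Big).$$

*Proof.* Call a set of sites *small* if its diameter is at most $\ell$. Starting from $S$, flip small clusters one at a time by a fixed rule until none remains. Each flip decreases $|\partial S|$, so the process ends at some configuration $\tau$.

We claim that $\tau\in\mathcal T$. A component $\gamma$ of $\partial\tau$ meets each plaquette in an even number of edges. If $|\gamma|\le\ell$, it lies in a small cube, which we lift to $\mathbb Z^d$. The parity condition then makes $\gamma$ the edge boundary of a nonempty subset of that cube. This subset contains a whole cluster of $\tau$, a contradiction.

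Once a cluster has been flipped, it stays in a common cluster with all its neighbors. Any later flipped cluster that meets or touches it therefore contains it. So the maximal flipped sets are disjoint and mutually nonadjacent, and $\tau$ is constant on each of them together with its neighbors.

It follows that the sets $A^\pm=\{i:\tau_i=\pm1,\ S_i=\mp1\}$ have only small components. Also, $\partial S$ is the disjoint union of $\partial\tau$ and the edge boundaries of $A^+$ and $A^-$. Let $\hat Z_D^\pm$ be $Z_D^\pm$ restricted to configurations in which all clusters of sign $\mp$ are small. Then
$$Z\le\sum_{\tau\in\mathcal T}e^{-2J|\partial\tau|}\,\hat Z^+_{\{\tau=+1\}}\hat Z^-_{\{\tau=-1\}}.$$

The event that all minus clusters are small is increasing. It is contained in the event $\mathcal A$ of Lemma 1 with $R=\ell$. Hence
$$\ln\hat Z_D^+-\ln\hat Z^+_{D\setminus i}\le t_i\big(D\cap B_\ell(i)\big).$$
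Remove the sites of $D$ in increasing order of their labels, use the monotonicity of $t_i$, and average over $U$. This gives $\ln\hat Z_D^+\le\sum_{i\in D}u_i^+$. The same holds with minus signs, and the lemma follows. ∎

### D. Transport of the Effective Field

Let $Q_\rho=\{0,\dots,\rho-1\}^d$ with $\rho\le n$, and let $\bar b_i$ be the mean of $b$ over $i-Q_\rho$. We shall replace $b$ by $\bar b$ at a cost paid only on domain walls.

For each $j\ge0$ with $2^j<\rho$, transport the uniform distribution on $Q_{2^j}$ to that on $Q_{\min(2^{j+1},\rho)}$ by spreading the mass along one coordinate after another. Call the resulting flow $\Theta^j$. An edge carries at most the mass of its line, which is at most $2^{-j(d-1)}$. Since $d\ge3$,
$$\sum_e\Theta^j(e)^2\le C2^{-j(d-2)}\le C2^{-j}.\tag{9}$$
The flow $\theta_e=\sum_j\sum_ib_i\Theta^j(e-i)$ has divergence $b-\bar b$. Summation by parts gives
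$$\sum_ib_i\tau_i\le\sum_i|\bar b_i|+2\sum_{e\in\partial\tau}|\theta_e|.\tag{10}$$

Define the local penalty
$$W_e=\max_\gamma\Big(\sum_{e'\in\gamma}|\theta_{e'}|-\frac J2|\gamma|\Big)_+,$$
where $\gamma$ runs over connected edge sets containing $e$ with $\ell\le|\gamma|\le6d\ell$. The following estimate is derived in appendix A.

**Lemma 4.** *There are $p\ge2$ and $\eta\in(0,1]$, depending only on $d$, with the following property. Let $b=\sum_kb^{(k)}$ be any finite sum satisfying (6), where $b_i^{(k)}$ is a function of independent variables indexed by $B_{2^k}(i)$. Then $\mathbb EW_e\le CJ\ell^{-2d}$ for all integers $\rho,\ell\ge1$. This holds on $\mathbb Z^d$ and on tori with $n\ge\max(\rho,20d\ell)$.*

Each component of $\partial\tau$, for $\tau\in\mathcal T$, can be partitioned into connected sets with sizes in $[\ell,6d\ell]$. To do so, repeatedly remove a minimal descendant subtree of size at least $\ell$ from a rooted spanning tree, and attach the remainder to the last piece. The size bound holds because an edge is adjacent to $6(d-1)$ others. Therefore
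$$\sum_{e\in\partial\tau}|\theta_e|\le\frac J2|\partial\tau|+\sum_eW_e.$$
Also, $\partial\tau$ determines $\tau$ up to sign. For $J_0$ large this gives
$$\sum_{\tau\in\mathcal T}e^{-J|\partial\tau|}\le2\exp\Big(dN\sum_{s>\ell}C^se^{-Js}\Big)\le2\exp(Ne^{-\ell}).$$
Inserting these estimates and (10) into Lemma 3, we obtain, for every $h$,
$$\ln Z(h)\le\sum_i\big(a_i+|\bar b_i|\big)+2\sum_eW_e+Ne^{-\ell}+\ln2.\tag{11}$$

### E. Proof of Theorem 2

The assertions about $\kappa$ were proved in section IV B. We now keep $J$ and $\sigma$ fixed.

*Upper bound on $\Delta_r$.* Choose $\ell\in[\sqrt r,2\sqrt r)$ and $\rho=r-20d\ell$. The right-hand side of (11) then has range $r$. By (1), (5), Lemma 4 and (8),
$$\Delta_r\le\mathbb E|\bar b_0|+O(r^{-d})=\big(\sqrt{2/\pi}\,\kappa+o(1)\big)r^{-d/2}.$$

*Lower bound on $\Delta_r$.* Keep the same $\ell$ and use the blocks of section II B. For a block $V$, let
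$$V^\circ=\{i:B_\ell(i)\subset V\},\qquad Y_V=w^{-d/2}\sum_{i\in V^\circ}b_i.$$
Thus $Y_V$ depends only on the fields in $V$. The *label* of $V$ is the point of $\{j/r:j\in\mathbb Z,\ |j|\le r^2\}$ nearest to $Y_V$. By (7), the mean rounding error tends to zero.

For each of the $(L+1)^d$ congruence classes, draw an independent label with the law it has under $\mathbb P$. Call this collection $\xi$. Given $\xi$, draw $\tilde h$ independently in each block, from $\mathbb P$ conditioned on the label of its class.

On any union of pairwise noncongruent blocks, $\tilde h$ has law $\mathbb P$. Hence (2) applies. The mean relative entropy per block is the entropy of one label, at most $\ln(2r^2+1)$. Per site this is $o(r^{-d/2})$.

Let $\epsilon=\pm1$ be the sign of the sum of the labels in $\xi$, with $\epsilon=1$ in case of a tie. By (4),
$$\ln Z(\tilde h)\ge\sum_ia_i(\tilde h)+\epsilon\sum_ib_i(\tilde h).$$
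We take the mean of this inequality in three parts.

First, each $a_i$ depends on one cube of side $r$. By (5), its mean is $-f-o(r^{-d/2})$.

Second, for large $r$ the sum of $b_i$ over $V\setminus V^\circ$ also depends on one such cube. By (7), its $L^2$ norm is $O((\ell w^{d-1})^{1/2})$. These terms contribute $o(r^{-d/2})$ per site.

Third, the joint law of $(\xi,Y_V)$ is the same for congruent blocks. The remaining contribution per site is therefore
$$\frac{w^{d/2}}{((L+1)w)^d}\,\mathbb E\Big[\epsilon\sum_VY_V\Big],$$
where the sum has one block from each class. These $Y_V$ are independent, bounded in $L^2$ and asymptotically $\mathcal N(0,\kappa^2)$. Moreover, $\epsilon\sum_VY_V$ is at least $|\sum_VY_V|$ minus twice the total rounding error. The expectation thus tends to $\sqrt{2/\pi}\,\kappa(L+1)^{d/2}$.

We conclude from (2) that
$$\liminf_{r\to\infty}r^{d/2}\Delta_r\ge\Big(\frac L{L+1}\Big)^{d/2}\sqrt{2/\pi}\,\kappa.$$
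Letting $L\to\infty$ matches the upper bound.

*The periodic sample.* Take $\rho=n$ and $\ell\in[\sqrt n,2\sqrt n)$. Then $\sum_i|\bar b_i|=|\sum_ib_i|$. By (4), (5), (11) and Lemma 4,
$$\mathbb E\ln Z=-Nf+\mathbb E\Big|\sum_ib_i\Big|+O(1).$$
Equation (8) completes the proof. ∎

## V. Conclusion and Remarks

We have studied the hierarchy of bounds whose first member is the RCVM step of [1]. For the lattice models considered here, a kink of the free energy in the uniform field forces an error at least of order $r^{-d/2}$. In particular, no finite range is exact. For the Ising ferromagnet in $d\ge3$ at low temperature and weak disorder, we determined the leading term of the error.

The slow rate comes from annealing and not from the finite window. In the regime of Theorem 2, equation (5) recovers $f$ from a cube of side $2\ell+1$ with error $O(e^{-\sqrt\ell})$, because it selects one phase before averaging.

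We have not proved a matching upper bound in the rest of the ordered phase, or determined the rate at the critical point. Our theorems also concern Morita's hierarchy only. They do not cover the Bethe step of [1], or replica approximations of Kikuchi type with larger clusters.

## Appendix A: Derivation of Lemma 4

The argument adapts the box-counting method for greedy lattice animals [16]. By scaling we may take $J=1$. Set $p=112d(d+2)$.

Let
$$X_e^s=\sum_{\max(j,k)=s}\Big|\sum_ib_i^{(k)}\Theta^j(e-i)\Big|.$$
Then $|\theta_e|\le\sum_sX_e^s$, and $X_e^s$ depends on the variables within distance $C2^s$ of $e$. By (6) and (9), $\|X_e^s\|_p\le\eta_12^{-s/2}$ with $\eta_1=C\eta$.

For $v\ge0$, let $\chi_e^v$ be the indicator that $X_e^s>\eta_12^{-s/4}2^{v-s}$ for some $s\le v$. A dyadic decomposition and Markov's inequality give
$$|\theta_e|\le C\eta\Big(1+\sum_v2^v\chi_e^v\Big),\qquad\mathbb E\chi_e^v\le(v+1)2^{-pv/4}\le2^{-pv/8}.\tag{A1}$$
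Put $\lambda_v=2^{(d+2)v}$, so that $\lambda_v^d\,\mathbb E\chi^v_e\le1$. Fix $e$, and let $\gamma$ range over the sets in the definition of $W_e$. They all lie within distance $6d\ell$ of $e$, in a region that we may regard as part of $\mathbb Z^d$.

*Scales with $\lambda_v\le\sqrt\ell$.* Tile this region by boxes of side $\lambda_v$. A walk around a spanning tree shows that $\gamma$ meets at most $M=\lceil C\ell/\lambda_v\rceil$ boxes, where $C\ge1$. These form a connected family, allowing diagonal contact, which contains the box of $e$. There are at most $e^{CM}$ such families.

Split the edges into $q_v\le C2^{vd}$ classes within which the $\chi^v$ are independent. For a fixed family of boxes, Hölder's inequality gives
$$\mathbb E\exp\Big(q_v^{-1}\sum_{e'}\chi^v_{e'}\Big)\le\exp\Big(2\sum_{e'}\mathbb E\chi^v_{e'}\Big)\le e^{CM},$$
where $e'$ runs over the edges of the family. By a union bound, outside an event of probability $e^{-M}\le e^{-\sqrt\ell}$,
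$$\max_\gamma\sum_{e'\in\gamma}\chi^v_{e'}\le Cq_vM\le C4^{-v}\ell.$$

*Scales with $\lambda_v>\sqrt\ell$.* By (A1), the probability that some such $\chi^v_{e'}$ is nonzero within distance $6d\ell$ of $e$ is at most
$$C\ell^{\,d-p/(16(d+2))}=C\ell^{-6d}.$$

Combining the two cases, outside an event of probability $C\ell^{-6d}$ we have $\sum_{e'\in\gamma}|\theta_{e'}|\le C\eta|\gamma|$ for every $\gamma$. For $\eta$ small this implies $W_e=0$. Since $\|W_e\|_2\le C\ell^d$, the Cauchy–Schwarz inequality gives $\mathbb EW_e\le C\ell^{-2d}$. ∎

## Appendix B: Derivation of Lemma 2

We follow the field-flipping argument of [13]. The event in the lemma is decreasing, so we may enlarge $D$ to a cube. We take $i=0$.

Let $\mathfrak A_s$ be the family of finite sets $A\ni0$ such that $A$ and its complement are connected and the edge boundary $\partial A$ has $s$ edges. This boundary is connected. Indeed, by plaquette parity, each of its components is the boundary of some set. The indicator of that set is constant on $A$ and on its complement, so the component is all of $\partial A$.

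A connected set containing $0$ and reaching distance $R$ has more than $R$ boundary edges. Hence $\partial A$ contains one of the first $s$ edges of the positive first axis, and $|\mathfrak A_s|\le C^s$. The isoperimetric inequality gives $|A|\le s^{3/2}$.

For i.i.d. standard Gaussians $G_i$, we have
$$\mathbb E\max_{A\in\mathfrak A_s\cup\{\emptyset\}}\sum_{i\in A}G_i\le Cs.\tag{B1}$$
This is the estimate of Chalker and of Fisher, Fröhlich and Spencer [17]. It also follows from Lemma 4, applied with $J=1$, $\ell=s$ and $b=b^{(0)}=cG$. In that case
$$\sum_{i\in A}(b_i-\bar b_i)\le\sum_{e\in\partial A}|\theta_e|\le\frac s2+\sum_eW_e,$$
where the last sum is over the $s$ axis edges. Taking expectations of the maximum and letting $\rho\to\infty$ gives (B1).

Let $h^A$ be $h$ with its signs reversed on $A$, and put
$$\Xi_A=\ln Z_D^+(h^A)-\ln Z_D^+(h).$$
The difference $\Xi_A-\Xi_{A'}$ has the law of $\Xi_{A\triangle A'}$. Given the fields outside $A\triangle A'$, the latter is odd and $2|A\triangle A'|^{1/2}$-Lipschitz. Gaussian concentration gives
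$$\mathbb P\big(|\Xi_A-\Xi_{A'}|>x\big)\le2\exp\Big(-\frac{x^2}{8\sigma^2|A\triangle A'|}\Big).$$

We use Talagrand's comparison theorem in the following form [18]. Let $T$ be a finite subset of a Euclidean space. Suppose that $\mathbb P(|X_t-X_{t'}|>x)\le2e^{-x^2/(2|t-t'|^2)}$ for all $t,t'\in T$ and $x>0$. Then, with probability at least $1-2e^{-z^2}$,
$$\max_{t,t'}|X_t-X_{t'}|\le C\Big(\mathbb E\max_{t\in T}G\cdot t+z\operatorname{diam}T\Big).$$

Apply this to $\Xi_A/(2\sigma)$, indexed by the indicators of the sets in $\mathfrak A_s\cup\{\emptyset\}$. Their diameter is at most $Cs^{3/4}$. For $J/\sigma$ large, (B1) yields
$$\mathbb P\Big(\max_{A\in\mathfrak A_s}\Xi_A>Js\Big)\le2\exp\big(-c(J/\sigma)^2\sqrt s\big).$$

If the minus cluster of $0$ reaches distance $R$, filling its holes produces a set $A\subset D$ in $\mathfrak A_s$ for some $s>R$. Reversing both spins and fields on $A$ removes the $s$ broken boundary bonds and preserves all other terms. So the $\mu_D^+$-probability of obtaining a given $A$ is at most $e^{-2Js+\Xi_A}$. The expectation in Lemma 2 is therefore at most
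$$\sum_{s>R}\Big(C^se^{-Js}+2e^{-c(J/\sigma)^2\sqrt s}\Big).$$
When $J$ and $J/\sigma$ are large enough, this is at most $\delta e^{-\sqrt R}$ for all $R\ge0$. ∎
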